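# A short proof of the asymptotic normality of kernel type regression estimators for random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karácsony and Filzmoser proved the joint asymptotic normality of the Nadaraya-Watson estimator for a stationary α-mixing random field observed on finer and finer lattices in growing rectangles. Their theorem assumes a bounded response, a polynomial mixing rate, and smoothness, integrability and bandwidth conditions. We give a short, self-contained proof of it. Mixing enters only through the covariance inequality for bounded variables, and neither a central limit theorem for dependent variables nor a Rosenthal inequality is invoked. Several of the original assumptions turn out to be unnecessary, and somewhat smaller bandwidths are allowed.

*Key words:* Central limit theorem, Nadaraya-Watson estimator, α-mixing, random field, Bernstein blocks, infill-increasing asymptotics

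*MSC:* 62G08, 60F05

## 1. Introduction

The regression estimator of Nadaraya (1964) and Watson (1964) is a basic tool of nonparametric statistics. For independent data its values at distinct points are asymptotically normal and asymptotically independent (Schuster, 1972). Karácsony and Filzmoser (2010) studied it for a mixing random field in the infill-increasing setting, where the domain grows while the mesh of the sampling lattice shrinks. They found that the limit is still normal, but that its covariance matrix contains an integral of conditional covariances in addition to Schuster's diagonal term.

The aim of this paper is to prove their theorem directly. The original proof, the only one we know of, rests on four quoted results:

- the central limit theorem for mixing arrays of Fazekas and Chuprunov (2004);
- the asymptotic normality of the kernel density estimator (Fazekas and Chuprunov, 2006);
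- the Rosenthal inequality for mixing fields of Fazekas et al. (2000);
- a theorem on kernel approximation from Prakasa Rao (1983).

We use none of them. Apart from calculus and Chebyshev's inequality, we take for granted only Lévy's continuity theorem and Slutsky's lemma.

Two observations make the proof short. First, the bandwidth condition leaves room for blocks so small that every normalized block sum tends to zero in the supremum norm. Thus no truncation, coupling or higher moment inequality is needed. The error made by treating the blocks as independent is bounded in terms of their total size, so the blocks need not be counted or congruent, and the edges of the domain may grow at unrelated rates. Second, one variance identity handles the blocks, the gaps between them, the smoothing error and the denominator of the estimator.

The ingredients are classical. Blocking goes back to Bernstein (1927) and, under strong mixing, to Rosenblatt (1956). The approximate factorization of characteristic functions is that of Volkonskii and Rozanov (1959). Keeping the size of the summand in its error term is familiar from Lindeberg-type arguments, see Rio (1995). We retain the decomposition of the estimator used by Karácsony and Filzmoser (2010). Lemma 4 is a condensed form of their Riemann sum argument, which comes from Fazekas and Chuprunov (2006), and we prove it in full.

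For related results on mixing processes and on fields over a fixed lattice we refer to Bosq et al. (1999) and Hallin et al. (2004). Bolthausen (1982) and El Machkouri (2011) avoid blocks by the methods of Stein and Lindeberg, respectively. These methods require control of the fluctuations of quadratic expressions in the field, a step which does not occur below.

In Section 2 we state the conditions, the original theorem (Theorem A) and the slightly stronger form that we prove (Theorem 1). Section 3 contains the proof, and Section 4 gives two examples.

## 2. Notation and the main result

We write $|\mathbf u|$ for the maximum norm of $\mathbf u\in\mathbb R^d$ and $\varrho$ for the corresponding distance of sets. For a finite set $|\cdot|$ means cardinality, and for a rectangle it means volume. All rectangles are bounded and closed, with edges parallel to the axes. The letter $c$ stands for positive constants not depending on $n$. The space $\mathcal C_b(\mathbb R^2)$ of bounded continuous functions carries the supremum norm $\|\cdot\|$.

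Let $T_1\subset T_2\subset\cdots$ be rectangles in $\mathbb R^d$ all of whose edge lengths tend to infinity, and let $T_\infty$ be their union. A strictly stationary field $\xi_{\mathbf t}=(X_{\mathbf t},Y_{\mathbf t})$, $\mathbf t\in T_\infty$, with values in $\mathbb R^2$ is observed on
$$\mathcal D_n=T_n\cap(\mathbb Z/\Lambda_n)^d,\qquad \Lambda_n>0.$$
By $(\xi_{\mathbf 0},\xi_{\mathbf u})$ we mean any pair of the form $(\xi_{\mathbf t},\xi_{\mathbf t+\mathbf u})$.

For finite $A\subset T_\infty$ put $\mathcal F_A=\sigma\{\xi_{\mathbf t}:\mathbf t\in A\}$. For $s\ge0$ let
$$\alpha(s)=\sup\{|\mathbb P(F\cap G)-\mathbb P(F)\mathbb P(G)|:\ F\in\mathcal F_A,\ G\in\mathcal F_B,\ \varrho(A,B)\ge s\}.$$
The mixing condition is
$$\int_0^\infty s^{2d-1}\alpha^{(a-1)/a}(s)\,ds<\infty\quad\text{for some }1<a<\infty.\tag{1}$$
The kernel $K$ is a bounded, continuous, symmetric probability density satisfying
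$$\lim_{|z|\to\infty}|z|K(z)=0,\qquad \int z^2K(z)\,dz<\infty.\tag{2}$$

Fix a bounded measurable function $\Phi$ and define
$$r(x)=E(\Phi(Y_{\mathbf 0})\mid X_{\mathbf 0}=x),\qquad \eta_{\mathbf t}=\Phi(Y_{\mathbf t})-r(X_{\mathbf t}),\qquad v(x)=E(\eta_{\mathbf 0}^2\mid X_{\mathbf 0}=x).$$
Suppose that $X_{\mathbf 0}$ has a positive density $g$, and that $(X_{\mathbf 0},X_{\mathbf u})$ has a density $g_{\mathbf u}$ for $\mathbf u\ne\mathbf 0$. Put
$$a_{\mathbf u}(x,y)=E(\eta_{\mathbf 0}\eta_{\mathbf u}\mid X_{\mathbf 0}=x,\ X_{\mathbf u}=y),\qquad b_{\mathbf u}=a_{\mathbf u}g_{\mathbf u}.$$
We assume that
$$g,\ g',\ g'',\ r,\ r',\ r'',\ v\ \text{ and each }a_{\mathbf u},\ g_{\mathbf u}\ \text{ are bounded and continuous.}\tag{3}$$

With $K_h(z)=h^{-1}K(z/h)$, the estimator of $r$ is
$$r_n(x)=\frac{\sum_{\mathbf t\in\mathcal D_n}\Phi(Y_{\mathbf t})K_{h_n}(x-X_{\mathbf t})}{\sum_{\mathbf t\in\mathcal D_n}K_{h_n}(x-X_{\mathbf t})},$$
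where $0/0=0$. The mesh and the bandwidth $h_n>0$ satisfy
$$\Lambda_n\to\infty,\qquad h_n\to0,\qquad \frac1{\Lambda_n^dh_n}\to L<\infty,\tag{4}$$
$$|T_n|h_n^4\to0.\tag{5}$$

Next we recall direct Riemann integrability in the sense of Fazekas and Chuprunov (2006). Let $\beta\ge0$ be a function on $\mathbb R^d\setminus\{\mathbf 0\}$. Partition $\mathbb R^d$ into half-open cubes of edge $\delta$ centered at the points of $\delta\mathbb Z^d$. Let $\overline\beta_\delta$ and $\underline\beta_\delta$ vanish on the central cube and equal the supremum and the infimum of $\beta$, respectively, on each other cube. Then $\beta$ is *directly Riemann integrable* if $\int\overline\beta_\delta$ and $\int\underline\beta_\delta$ have a common finite limit as $\delta\to0$. Our last standing condition is
$$\begin{gathered}\mathbf u\mapsto b_{\mathbf u}\in\mathcal C_b(\mathbb R^2)\text{ is Riemann integrable on each rectangle not containing }\mathbf 0,\\ \text{and }\mathbf u\mapsto\|b_{\mathbf u}\|\text{ is directly Riemann integrable.}\end{gathered}\tag{6}$$
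The first part means that the Riemann sums converge in norm as the mesh tends to zero.

Fix distinct real numbers $x_1,\dots,x_m$. Let $\sigma(x,y)=\int_{\mathbb R^d\setminus\{\mathbf 0\}}b_{\mathbf u}(x,y)\,d\mathbf u$ and
$$\Gamma_{kl}=\sigma(x_k,x_l)+\mathrm I\{k=l\}\,Lv(x_k)g(x_k)\int K^2(z)\,dz,\qquad \Sigma=\left(\frac{\Gamma_{kl}}{g(x_k)g(x_l)}\right)_{k,l=1}^m.$$

**Theorem A** (Theorem 1 in Karácsony and Filzmoser, 2010). *Assume (1)–(6). Let the edge lengths of $T_n$ be integers and let $\Lambda_n$ be an increasing sequence of integers. Suppose moreover that*

(i) *$h_n^{-1}\le c|T_n|^{a^2/((3a-1)(2a-1))}$, with $a$ from (1);*

(ii) *$|z|^3K(z)\to0$ as $|z|\to\infty$;*

(iii) *condition (6) also holds for $l_{\mathbf u}(x,y)=g_{\mathbf u}(x,y)-g(x)g(y)$ in place of $b_{\mathbf u}$;*

(iv) *$\Sigma$ is positive definite, and so is the matrix obtained from $\Gamma$ by replacing $b_{\mathbf u}$ with $l_{\mathbf u}$ and $v$ with $1$.*

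*Then, as $n\to\infty$,*
$$\sqrt{\frac{|\mathcal D_n|}{\Lambda_n^d}}\,\big(r_n(x_k)-r(x_k)\big)_{k=1}^m\Rightarrow\mathcal N(0,\Sigma).\tag{7}$$

We prove the following form of this result.

**Theorem 1.** *Assume (1)–(6). Suppose that, with $a$ from (1),*
$$h_n^{-1}\le c|T_n|^\gamma\quad\text{for some }\gamma<\frac{a+1}{2(3a-1)}.\tag{8}$$
*Then (7) holds, the limit being possibly degenerate.*

**Remark 2.** Theorem 1 contains Theorem A. Indeed, (i) implies (8), since
$$\frac{a+1}{2(3a-1)}-\frac{a^2}{(3a-1)(2a-1)}=\frac{a-1}{2(3a-1)(2a-1)}>0.$$
Conditions (ii)–(iv) and the integrality assumptions are not used.

## 3. Proof of the main theorem

We mostly omit the index $n$, which is assumed to be large. We write $\lambda=\Lambda^d$ and $N=|\mathcal D|/\lambda$. Sums over $\mathbf u$ run through $(\mathbb Z/\Lambda)^d$.

We start with the covariance inequality of Ibragimov (1962). Let $U$ and $V$ be bounded complex random variables, measurable with respect to $\mathcal F_A$ and $\mathcal F_B$, where $\varrho(A,B)\ge s$. Then
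$$|E(UV)-EU\,EV|\le16\,\alpha(s)\|U\|_\infty\|V\|_\infty.\tag{9}$$
Indeed, for real variables the covariance is the integral of $\operatorname{cov}(\mathrm I\{U>y\},\mathrm I\{V>z\})$ over $|y|\le\|U\|_\infty$, $|z|\le\|V\|_\infty$. This gives (9) with constant 4, and the complex case follows by separating real and imaginary parts.

The first lemma is the source of the normal limit.

**Lemma 3.** *Let $B_1,B_2,\dots$ be finitely many finite subsets of $T_\infty$ at mutual distances at least $q$. Let $U_j$ be real, centered and $\mathcal F_{B_j}$-measurable, with $\|U_j\|_\infty\le\varepsilon\le1$. Then*
$$\Big|Ee^{\mathrm i\sum_jU_j}-e^{-\frac12\sum_jEU_j^2}\Big|\le16\,\alpha(q)\sum_j\|U_j\|_\infty+\varepsilon\sum_jEU_j^2.$$

*Proof.* Put $\varphi_0=1$, $\varphi_j=Ee^{\mathrm i(U_1+\dots+U_j)}$ and $s_j=EU_j^2$. Applying (9) to $e^{\mathrm i(U_1+\dots+U_{j-1})}$ and $e^{\mathrm iU_j}-1$ gives
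$$|\varphi_j-\varphi_{j-1}Ee^{\mathrm iU_j}|\le16\,\alpha(q)\|U_j\|_\infty.$$
By Taylor's formula, $Ee^{\mathrm iU_j}$ and $e^{-s_j/2}$ differ from $1-s_j/2$ by at most $\varepsilon s_j/6$ and $s_j^2/8\le\varepsilon s_j/8$, respectively. Hence
$$|\varphi_j-\varphi_{j-1}e^{-s_j/2}|\le16\,\alpha(q)\|U_j\|_\infty+\varepsilon s_j.$$
Since $e^{-s_j/2}\le1$, the assertion follows by induction on $j$. ∎

The second lemma will identify the covariance.

**Lemma 4.** *Assume (6) and $\Lambda_n\to\infty$. Then $\int\|b_{\mathbf u}\|\,d\mathbf u<\infty$ and $\lambda^{-1}\sum_{\mathbf u\ne\mathbf 0}\|b_{\mathbf u}\|\le c$ for large $n$. If $w_n:(\mathbb Z/\Lambda_n)^d\to[0,1]$ tends to $1$ uniformly on bounded sets, then*
$$\sigma_n:=\frac1\lambda\sum_{\mathbf u\ne\mathbf 0}w_n(\mathbf u)\,b_{\mathbf u}\to\sigma\quad\text{uniformly on }\mathbb R^2.$$
*In particular, $\sigma$ is bounded and continuous.*

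*Proof.* The function $\beta(\mathbf u)=\|b_{\mathbf u}\|$ is measurable, being the supremum of $|b_{\mathbf u}(x,y)|$ over rational $x,y$. Take $\delta=1/\Lambda$. If $G$ is any union of non-central cubes, then
$$\frac1\lambda\sum_{\mathbf u\in G}\beta(\mathbf u)\ \text{ and }\ \int_G\beta\quad\text{both lie between}\quad\int_G\underline\beta_\delta\ \text{ and }\ \int_G\overline\beta_\delta.$$
Taking all non-central cubes and letting $n\to\infty$ proves the first two assertions.

Let $M=\{\mathbf u:1/R\le|\mathbf u|\le R\}$, where $R>1$, and let $G$ now consist of the non-central cubes with centers outside $M$. Then $\mathrm I_G\to\mathrm I_{M^c}$ almost everywhere and $\int(\overline\beta_\delta-\underline\beta_\delta)\to0$, so
$$\frac1\lambda\sum_{\mathbf 0\ne\mathbf u\notin M}\beta(\mathbf u)\to\int_{M^c}\beta.$$

The set $M$ is a finite union of non-overlapping rectangles, and $\beta$ is bounded on it. The cubes meeting the boundaries of these rectangles have total volume $\mathrm O(1/\Lambda)$, and $w_n\to1$ uniformly on $M$. Thus $\lambda^{-1}\sum_{\mathbf u\in M}w_n(\mathbf u)b_{\mathbf u}$ differs by $\mathrm o(1)$ in norm from a Riemann sum over $M$, and so converges in norm to $\int_Mb_{\mathbf u}\,d\mathbf u$. Consequently $\limsup_n\|\sigma_n-\sigma\|\le2\int_{M^c}\beta$, which tends to $0$ as $R\to\infty$. ∎

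**Proof of Theorem 1.** Write $\mathcal D=I_1\times\dots\times I_d$. The number $\ell_\nu=|I_\nu|/\Lambda$ differs from the $\nu$-th edge length of $T_n$ by at most $1/\Lambda$. Therefore $\ell_\nu\to\infty$ and $N/|T_n|\to1$. As $\alpha$ is non-increasing, $s^{2d}\alpha^{(a-1)/a}(s)$ is at most $2d$ times the integral in (1). Together with $\alpha\le1$ this gives
$$\alpha(s)\le c(1+s)^{-\kappa},\qquad\text{where }\kappa=\frac{2ad}{a-1}>2d.\tag{10}$$

Let $W_{\mathbf t}=\psi(\xi_{\mathbf t})$, where $\psi$ is real, bounded and measurable and may depend on $n$. For $A\subset\mathcal D$ put
$$S_A(W)=\frac1{\lambda\sqrt N}\sum_{\mathbf t\in A}W_{\mathbf t}.$$
Grouping the pairs of points of $A$ by their difference, we get
$$\operatorname{var}S_A(W)=\frac1\lambda\sum_{\mathbf u}\frac{|A\cap(A-\mathbf u)|}{|\mathcal D|}\operatorname{cov}(W_{\mathbf 0},W_{\mathbf u}).\tag{11}$$

Define
$$\begin{aligned}J_1(x)&=S_{\mathcal D}\big(\eta\,K_h(x-X)\big),\\ J_2(x)&=S_{\mathcal D}\big((r(X)-r(x))K_h(x-X)\big),\\ J_3(x)&=N^{-1/2}S_{\mathcal D}\big(K_h(x-X)\big).\end{aligned}$$
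Whenever $J_3(x)>0$, we have $\sqrt N(r_n(x)-r(x))=(J_1(x)+J_2(x))/J_3(x)$. Since $g>0$, Slutsky's lemma reduces the theorem to
$$(J_1(x_k))_{k=1}^m\Rightarrow\mathcal N(0,\Gamma),\qquad J_2(x)\xrightarrow{\ \mathbb P\ }0,\qquad J_3(x)\xrightarrow{\ \mathbb P\ }g(x).\tag{12}$$

*Step 1: the blocks.* Choose multiples $p,q$ of $1/\Lambda$ with $q\sim N^{1/(\kappa+d)}$ and $p\sim q\log N$. Since $d/(\kappa+d)=(a-1)/(3a-1)$, the restriction on $\gamma$ in (8) says exactly that $\gamma+d/(\kappa+d)<1/2$. By (10) we also have $N\alpha(q)\le cq^d$. Hence
$$\frac{p^d}{h\sqrt N}\to0\qquad\text{and}\qquad\frac{\sqrt N}{h}\,\alpha(q)\le\frac{c\,q^d}{h\sqrt N}\to0.\tag{13}$$

Go through each $I_\nu$ from left to right, alternately keeping a run of $p\Lambda$ points and discarding $q\Lambda$ points, until $I_\nu$ is exhausted. The last run may be incomplete, and it may be the only one. The blocks $B_j$ are the products of $d$ kept runs, one from each $I_\nu$. They satisfy $|B_j|\le\lambda p^d$, and their mutual distances are at least $q$. Put
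$$w_n(\mathbf u)=\frac1{|\mathcal D|}\sum_j|B_j\cap(B_j-\mathbf u)|=\prod_{\nu=1}^d\ \sum_{Q\text{ kept in }I_\nu}\frac{|Q\cap(Q-u_\nu)|}{|I_\nu|}.$$
The kept runs in $I_\nu$ number at most $\ell_\nu/p+1$ and cover a proportion at least $1-q/p$ of it. Also $|Q\cap(Q-u_\nu)|\ge|Q|-\Lambda|u_\nu|$. So the $\nu$-th factor lies between
$$1-\frac qp-|u_\nu|\Big(\frac1p+\frac1{\ell_\nu}\Big)\quad\text{and}\quad1.$$
Therefore $w_n\to1$ uniformly on bounded sets. In particular, the set $C=\mathcal D\setminus\bigcup_jB_j$ satisfies $|C|/|\mathcal D|=1-w_n(\mathbf 0)\to0$.

*Step 2: the variances.* Fix $\tau\in\mathbb R^m$ and put
$$f(y)=\sum_k\tau_kK_h(x_k-y),\qquad Z_{\mathbf t}=\eta_{\mathbf t}f(X_{\mathbf t}),\qquad U_j=S_{B_j}(Z).$$
Then $EZ_{\mathbf t}=0$, $|Z_{\mathbf t}|\le c/h$, $\int|f|\le c$, and
$$\sum_k\tau_kJ_1(x_k)=\sum_jU_j+S_C(Z).$$
The kernel is bounded, integrable and vanishes at infinity. So (3), (4) and dominated convergence give
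$$\begin{aligned}\frac{EZ_{\mathbf 0}^2}{\lambda}&=\frac1{\lambda h}\sum_{k,l}\tau_k\tau_l\int K(z)K\Big(z+\frac{x_l-x_k}{h}\Big)(vg)(x_k-hz)\,dz\\&\to L\sum_k\tau_k^2\,v(x_k)g(x_k)\int K^2(z)\,dz.\end{aligned}\tag{14}$$
For $\mathbf u\ne\mathbf 0$ we have $E(Z_{\mathbf 0}Z_{\mathbf u})=\iint f(y)f(z)b_{\mathbf u}(y,z)\,dy\,dz$, which is at most $c\|b_{\mathbf u}\|$ in absolute value. By (11), (14) and Lemma 4,
$$ES_C(Z)^2\le\frac{|C|}{|\mathcal D|}\cdot\frac1\lambda\sum_{\mathbf u}|E(Z_{\mathbf 0}Z_{\mathbf u})|\le c\,\frac{|C|}{|\mathcal D|}\to0.\tag{15}$$
Summing (11) over the blocks, we obtain
$$\sum_jEU_j^2=w_n(\mathbf 0)\frac{EZ_{\mathbf 0}^2}{\lambda}+\sum_{k,l}\tau_k\tau_l\iint K(y)K(z)\,\sigma_n(x_k-hy,x_l-hz)\,dy\,dz.$$
By Lemma 4 and dominated convergence the double integral tends to $\sigma(x_k,x_l)$. With (14) this yields
$$\sum_jEU_j^2\to\tau^\top\Gamma\tau.\tag{16}$$

*Step 3: the limit of $J_1$.* We have $\|U_j\|_\infty\le c|B_j|/(\lambda h\sqrt N)$. Hence, by (13),
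$$\max_j\|U_j\|_\infty\le\frac{c\,p^d}{h\sqrt N}\to0,\qquad\alpha(q)\sum_j\|U_j\|_\infty\le c\,\frac{\sqrt N}h\,\alpha(q)\to0.$$
Lemma 3, (15) and (16) now show that
$$E\exp\Big(\mathrm i\sum_k\tau_kJ_1(x_k)\Big)\to\exp\big(-\tfrac12\tau^\top\Gamma\tau\big)\quad\text{for every }\tau\in\mathbb R^m.$$
The matrix $\Gamma$ is symmetric because $b_{-\mathbf u}(x,y)=b_{\mathbf u}(y,x)$, and it is non-negative definite by (16). Lévy's continuity theorem gives the first relation in (12).

*Step 4: $J_2$ and $J_3$.* For any $W$ as in (11), $|\operatorname{cov}(W_{\mathbf 0},W_{\mathbf u})|$ is bounded by $\|W_{\mathbf 0}\|_2^2$ and, according to (9), by $16\alpha(|\mathbf u|)\|W_{\mathbf 0}\|_\infty^2$. It is therefore bounded by their geometric mean. Since $\kappa/2>d$, (10) implies $\lambda^{-1}\sum_{\mathbf u}\alpha^{1/2}(|\mathbf u|)\le c$. Thus (11) gives
$$\operatorname{var}S_{\mathcal D}(W)\le c\,\|W_{\mathbf 0}\|_2\|W_{\mathbf 0}\|_\infty.\tag{17}$$

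Take $W_{\mathbf t}=(r(X_{\mathbf t})-r(x))K_h(x-X_{\mathbf t})$. As $r'$ and $g$ are bounded, (2) yields
$$|W_{\mathbf 0}|\le c\sup_z|z|K(z)\le c,\qquad EW_{\mathbf 0}^2\le ch\int z^2K^2(z)\,dz\le ch.$$
So $\operatorname{var}J_2(x)\le c\sqrt h\to0$. The function $F(y)=(r(y)-r(x))g(y)$ vanishes at $x$ and has a bounded second derivative, and $\int zK(z)\,dz=0$. By Taylor's formula and (5),
$$|EJ_2(x)|=\sqrt N\,\Big|\int K(z)F(x-hz)\,dz\Big|\le c\sqrt N\,h^2\to0.$$

Finally, $EJ_3(x)=\int K(z)g(x-hz)\,dz\to g(x)$, while (17) and (13) give $\operatorname{var}J_3(x)\le c/(Nh^2)\to0$. By Chebyshev's inequality the last two relations in (12) hold, and the proof is complete. ∎

**Remark 5.** Bandwidths satisfying both (5) and (8) exist precisely when $(a+1)/(2(3a-1))>1/4$, that is, when $a<3$. Under condition (i) of Theorem A the corresponding bound is $a<(5+\sqrt{17})/4\approx2.28$. Since (1) becomes weaker as $a$ grows, Theorem 1 also admits slower mixing.

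## 4. Examples

In both examples $d=1$, $T_n=[0,n]$ and $K$ is the standard normal density. We take $h_n=n^{-\gamma}$ with $1/4<\gamma<1/2$, and $\Lambda_n=\lceil n^\gamma/L\rceil$ with $L>0$. The process $X$ is stationary Gaussian with standard normal marginals and correlation function $\rho_u$. The response is $Y_t=\sin X_t+\eta_t$, where $\eta$ is a stationary process of symmetric signs independent of $X$. The function $\Phi$ is bounded, with $\Phi(y)=y$ for $|y|\le2$. Thus $r(x)=\sin x$ and $v=1$.

The dependence will have finite range. Hence (1) holds for every $a>1$, and (8) holds when $a$ is close to $1$.

**Example 1.** This is a bounded, finite-range variant of the first example of Karácsony and Filzmoser (2010). Let $X_t=\mathcal W(t+1)-\mathcal W(t)$, where $\mathcal W$ is a two-sided Wiener process, so that $\rho_u=\max(1-|u|,0)$. Let $\eta_t=\operatorname{sign}\widetilde X_t$, where $\widetilde X$ is an independent copy of $X$. Then $a_u=(2/\pi)\arcsin\rho_u$, the map $u\mapsto b_u$ is norm continuous for $u\ne0$, and
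$$\beta(u)=\|b_u\|=b_u(0,0)=\frac{\arcsin\rho_u}{\pi^2\sqrt{1-\rho_u^2}}.$$
This function is non-increasing in $|u|$, has integral $1/4$, and is $\mathrm O(|u|^{-1/2})$ near the origin. Therefore $\int(\overline\beta_\delta-\underline\beta_\delta)\le2\delta\beta(\delta/2)\to0$, and (6) holds. At $x=0$ Theorem 1 gives
$$\sqrt n\,r_n(0)\Rightarrow\mathcal N\Big(0,\ \frac\pi2+\frac L{\sqrt2}\Big).$$
The two summands are the continuous and the discrete part of the variance.

**Example 2.** Let $X_t=\int\phi(t-s)\,d\mathcal W(s)$, where $\phi$ is continuously differentiable with compact support and $\int\phi^2=1$. Let the signs $\eta_t$ be mutually independent. Then $b_u=0$ for $u\ne0$, and Theorem 1 applies with the diagonal matrix
$$\Sigma=\operatorname{diag}\Big(\frac{L}{2\sqrt\pi\,g(x_k)}\Big).$$
On the other hand, $0<1-\rho_u^2\le cu^2$ for $u\ne0$, so $g_u(0,0)\ge c/|u|$. Hence $\|l_u\|$ is not integrable near the origin, and condition (iii) of Theorem A fails.
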